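\documentclass[amsmath,amssymb,aps,pre,onecolumn]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ob}{\mathcal{O}}

\begin{document}

\title{A sharp threshold for the Maximum Entropy inverse problem with fat tails and lag-one volatility clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Maximum Entropy model of a time series constrained by its mean, variance and kurtosis, and by the lag-one autocorrelations of the series and of its squares. Consider data with zero mean, zero lag-one autocorrelation, kurtosis $K\ge3$ and autocorrelation of squares $0\le\rho<1$, other than the Gaussian values $(K,\rho)=(3,0)$. We prove that a stationary Maximum Entropy process with these moments exists if and only if $(K-1)(1-\rho)<G_*$, where $G_*\in[1/9,1)$ is a universal constant defined by an explicit integral operator. Except possibly at equality, the same criterion decides whether Lagrange multipliers exist for long finite series. As a consequence, they exist for no GARCH or stochastic volatility model with finite fourth moment, innovations of kurtosis at least three, and $\rho>0$. For any number of lags, we characterise the data for which maximising the entropy returns the Gaussian Spherical Model. Finally, for centred and uncorrelated data in the lag-one model, we show that the solution becomes an on-off process as $\rho\to1$, and that for $\rho\ge0$ and $(K-1)(1-\rho)>2$ a typical constrained series contains a single burst with an explicit cosine shape.
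\end{abstract}

\maketitle

\section{Introduction}

The Maximum Entropy principle \cite{jaynes} turns a list of measurements into a statistical model without any assumption on the underlying dynamics. Its best known success in time series analysis is Burg's theorem \cite{burg}: among stationary processes with a given mean and given first few autocovariances, a Gaussian autoregression has the largest entropy rate. Here the inverse problem, which consists in finding the Lagrange multipliers that reproduce the data, can be solved for all non-degenerate data.

Many series are poorly described by their autocovariances. Financial returns, for instance, are nearly uncorrelated, but they have a large kurtosis and positively correlated squares. These features, known as fat tails and volatility clustering, are usually modelled with GARCH processes \cite{garch}. Marcaccioli and Livan \cite{ML} proposed to obtain them from Maximum Entropy instead, through the ensemble $e^{-H}/Z$ with
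\begin{equation}\label{eq:H}
H=\sum_{t=1}^T\left[\lambda_1x_t+\lambda_2x_t^2+\lambda_3x_tx_{t+1}+\lambda_4x_t^2x_{t+1}^2+\lambda_5x_t^4\right],\qquad x_{T+1}=x_1 .
\end{equation}
They identified the Gaussian case $\lambda_4=\lambda_5=0$ with the Spherical Model \cite{BK}, a name we shall keep, and calibrated the quartic terms by perturbation theory around it. This presupposes that multipliers reproducing the data exist.

For independent variables, existence is known to fail in general. Part of the highest moment can be carried by rare and very large values at no cost in entropy \cite{junk,HLT}. In microcanonical ensembles this appears as condensation on a single site \cite{SEM,chatterjee,nam}, and interactions can spread a condensate over many sites \cite{EHM,waclaw}. Microcanonical models of stationary signals have been advocated partly because they remain available when multipliers do not exist \cite{BM}. To our knowledge, however, the set of data for which Eq.~\eqref{eq:H} can be calibrated has not been determined.

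In the present work we determine this set for data with zero mean, zero lag-one autocorrelation, and lag-one autocorrelation of squares $\rho\ge0$. Without the constraint on $\rho$, no kurtosis $K>3$ can be reproduced. With it, every kurtosis can, but only in a narrow window. For $K\ge3$, and apart from the Gaussian point, a stationary solution exists exactly when
\begin{equation}\label{eq:criterion}
1-\frac{G_*}{K-1}<\rho<1 ,
\end{equation}
where $G_*<1$ is a universal constant. The usual volatility models, with Gaussian or heavier tailed innovations, all lie outside this window. The central step of the proof is a non-perturbative inequality: on the boundary $\lambda_5=-\lambda_4>0$ of the stable couplings, with $\lambda_1=\lambda_3=0$, the kurtosis of the infinite chain is below three at every coupling strength.

First, we extend the duality theory of Refs.~\cite{junk,HLT} to stationary processes with polynomial constraints (Section~\ref{sec:frame}). Then we identify, for any number of lags, the data that lead back to the Spherical Model (Section~\ref{sec:spherical}). Section~\ref{sec:quartic} contains the main result and its version for finite $T$. Section~\ref{sec:typical} describes the series obtained on the two sides of the threshold.

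\section{Maximum Entropy framework for polynomial constraints}
\label{sec:frame}

Let $\Ob=(\Ob_1,\dots,\Ob_L)$ be polynomials in $x_0,\dots,x_q$ of degree at most $d$, where $q\ge1$, $d\ge2$ is even, and $\Ob_L=x_0^d$. We assume that the constraints are not redundant, in the sense that
\[
U_\lambda=\sum_{t=-q}^{0}\lambda\cdot\Ob(x_t,\dots,x_{t+q})
\]
depends on $x_0$ whenever $\lambda\ne0$. This holds in all the examples below.

For a stationary law $P$, let $S_n(P)$ be the differential entropy of $n$ consecutive values, and let $h(P)=\lim S_n/n=\inf S_n/n$ be the entropy rate. Let $\mathcal P$ be the set of stationary laws with $\av{x_0^d}_P<\infty$ and $h(P)>-\infty$. The function $h$ is affine on $\mathcal P$. We call a data vector $c$ \emph{admissible} if it lies in the interior of the convex set $\mathcal F=\{\av{\Ob}_P:P\in\mathcal P\}$. The function
\[
h_{\max}(c)=\sup\{h(P):P\in\mathcal P,\ \av{\Ob}_P=c\}
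\]
is finite and concave on $\mathcal F$.

An \emph{equilibrium state} for the multipliers $\lambda$ is a maximiser of $h(P)-\lambda\cdot\av{\Ob}_P$ over $\mathcal P$. It is the stationary version of the ensemble $e^{-H}/Z$. We call $c$ \emph{solvable} if $c=\av{\Ob}_P$ for some equilibrium state $P$. The following facts are classical for finite alphabets \cite{LR,CCC}. We include a proof because our Hamiltonians need not be confining.

\begin{lemma}\label{lem:eq}
An equilibrium state for $\lambda$ is a Markov chain of order $q$, and the conditional density of $x_0$ given all other values is proportional to $e^{-U_\lambda}$. Each $\lambda$ has at most one equilibrium state, and different multipliers cannot share one.
\end{lemma}

\begin{proof}
Let $P$ be an equilibrium state. The stationary Markov chain of order $q$ with the same law of $(x_0,\dots,x_q)$ has the same averages, and it has a strictly larger entropy rate unless it equals $P$. Hence $P$ is Markov.

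Let $\pi(\cdot|\partial)$ be the conditional law of $x_0$ given $\partial=(x_j)_{0<|j|\le q}$. Given the values outside $(q+1)\mathbb Z$, the values on $(q+1)\mathbb Z$ are independent with such laws. Resample them from another kernel $\pi'$ and average over shifts. This changes $h-\lambda\cdot\av{\Ob}$ by $\av{f(\pi')-f(\pi)}/(q+1)$, where $f(\pi)$ is the entropy of $\pi(\cdot|\partial)$ minus the mean of $U_\lambda$ under it.

Choose $\pi'=e^{-U_\lambda}/Z_R$ on $[-R,R]$. The resampled law is in $\mathcal P$, so $\av{\ln Z_R}\le\av{f(\pi)}$. By monotone convergence, $\av{\ln Z_\infty}\le\av{f(\pi)}<\infty$. Gibbs' inequality $f(\pi)\le\ln Z_\infty$ is therefore almost surely an equality, which gives $\pi=e^{-U_\lambda}/Z_\infty$.

It follows that the set where the density of $(x_1,\dots,x_n)$ is positive is invariant, up to null sets, under changes of any one coordinate. So this density is positive almost everywhere, and the chain is ergodic. The average of two equilibrium states for $\lambda$ is again one, hence ergodic, and so the two coincide. Finally, if $\lambda$ and $\lambda'$ share a state, then $U_{\lambda-\lambda'}$ does not depend on $x_0$, so $\lambda=\lambda'$.
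\end{proof}

Let $\Ob^\circ$ be the part of $\Ob$ that is homogeneous of degree $d$. The \emph{burst cone} $\mathcal B$ is the closure of the set of vectors $\sum_t\Ob^\circ(\xi_t,\dots,\xi_{t+q})$, where $\xi$ ranges over finitely supported real sequences. It is a convex cone, since sequences can be rescaled and placed far apart.

\begin{theorem}\label{thm:dual}
A vector $c$ is admissible if and only if there is a pair $(\lambda,P_c)$ such that
\begin{equation}\label{eq:pair}
P_c\text{ is an equilibrium state for }\lambda,\qquad \delta:=c-\av{\Ob}_{P_c}\in\mathcal B,\qquad \lambda\cdot\delta=0 .
\end{equation}
The pair is unique, it satisfies $\lambda\cdot b\ge0$ for all $b\in\mathcal B$, and $h(P_c)=h_{\max}(c)$. Every sequence $P_n\in\mathcal P$ with $\av{\Ob}_{P_n}\to c$ and $h(P_n)\to h_{\max}(c)$ converges weakly to $P_c$. In particular, $c$ is solvable if and only if $\delta=0$, and this happens exactly when the supremum $h_{\max}(c)$ is attained.
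\end{theorem}

\begin{proof}
\emph{Bursts cost no entropy.} Let $b=\sum_t\Ob^\circ(\xi_t,\dots,\xi_{t+q})$. Repeat $\xi$ with a period $\ell$ that leaves at least $q$ zeros between copies. Multiply by $(\ell n)^{1/d}$, add independent noise uniform on $[0,1]$, and shift at random. The resulting law has entropy rate $0$ and averages $nb+o(n)$. Mixing it with weight $1/n$ into any $P\in\mathcal P$ gives laws whose averages tend to $\av{\Ob}_P+b$ and whose entropy rates tend to $h(P)$.

This has two consequences. The closure of $\mathcal F$, and hence its interior, is invariant under addition of $\mathcal B$. Moreover, if $h-\lambda\cdot\av{\Ob}$ is bounded above on $\mathcal P$, then $\lambda\cdot b\ge0$ on $\mathcal B$.

\emph{Only bursts can be lost.} Let $c$ be admissible and let $P_n$ be as in the statement. The $d$-th moments are bounded, so the sequence is tight. Let $P$ be the limit of a subsequence. Each $S_k$ is a multiple of $\av{|x_0|}$ plus a constant, minus a relative entropy with respect to a product of Laplace laws. Hence $S_k$ and $h$ are upper semicontinuous along the subsequence, and $h(P)\ge h_{\max}(c)$.

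Put $\xi_t=\mathrm{sgn}(x_t)(|x_t|-M)_+$. We have $\av{\Ob^\circ(\xi)}_{P_n}\in\mathcal B$, as one sees by setting $\xi$ to zero outside a long interval and dividing by its length. The function $\Ob(x)-\Ob^\circ(\xi)$ is continuous and grows at most with degree $d-1$, so its averages converge. Thus $c-\av{\Ob}_P+\av{\Ob^\circ(\xi)}_P\in\mathcal B$. Letting $M\to\infty$ gives $\delta=c-\av{\Ob}_P\in\mathcal B$.

\emph{Existence.} Let $\lambda$ be a supergradient of $h_{\max}$ at $c$, so that $h(P')\le h_{\max}(c)+\lambda\cdot(\av{\Ob}_{P'}-c)$ for all $P'\in\mathcal P$. Then $\lambda\cdot\delta\ge0$, and
\[
h_{\max}(c)\le h(P)\le h_{\max}(c)-\lambda\cdot\delta\le h_{\max}(c).
\]
All three inequalities are equalities, so $(\lambda,P)$ satisfies Eq.~\eqref{eq:pair}.

\emph{Uniqueness.} For two pairs $(\lambda,P)$ and $(\lambda',P')$ we have $h(P')\le h(P)-\lambda\cdot\delta'\le h(P)$, and likewise with the roles exchanged. So $P'$ is an equilibrium state for $\lambda$, and the pairs coincide by Lemma~\ref{lem:eq}. This also proves convergence of the whole sequence $P_n$.

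\emph{Converse.} Let $P$ be an equilibrium state for $\lambda$. If $\av{\Ob}_P$ were not admissible, $P$ would minimise $\lambda'\cdot\av{\Ob}$ for some $\lambda'\neq0$. It would then be an equilibrium state for $\lambda+\lambda'$ as well, contrary to Lemma~\ref{lem:eq}. So $\av{\Ob}_P+\mathcal B$ consists of admissible vectors.
\end{proof}

\section{The Spherical Model as the exact outcome}
\label{sec:spherical}

Let us constrain the mean, the correlations $\av{x_0x_k}$ and the correlations of squares $\av{x_0^2x_k^2}$, for $0\le k\le q$. Only the last $q+1$ coordinates of a vector in $\mathcal B$ can be non-zero. In these coordinates, $\mathcal B$ is the closure of the set of vectors $(\sum_ta_ta_{t+k})_{0\le k\le q}$, with $a\ge0$ finitely supported. For $q=1$, single spikes and long plateaus give the extreme rays, and
\begin{equation}\label{eq:cone}
\mathcal B=\{0\le\delta_1\le\delta_0\}.
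\end{equation}

Suppose that the prescribed covariance matrix is positive definite, and let $\Gamma$ be the Gaussian autoregression of order $q$ with the prescribed mean and covariances. For $q=1$ this is the Spherical Model of Ref.~\cite{ML}. Let $\delta_k$ be the prescribed value of $\av{x_0^2x_k^2}$ minus its value under $\Gamma$.

\begin{corollary}\label{cor:gauss}
The data are admissible with $P_c=\Gamma$ if and only if $(\delta_0,\dots,\delta_q)\in\mathcal B$. In that case they are solvable only if $\delta=0$.
\end{corollary}

\begin{proof}
By Gibbs' inequality, $h(P)$ is at most the average under $P$ of minus the logarithm of the transition density of $\Gamma$, with equality for $P=\Gamma$. This average is an affine function of $\av{x_0}_P$ and the $\av{x_0x_k}_P$. So $\Gamma$ is an equilibrium state with vanishing quartic multipliers, and Theorem~\ref{thm:dual} applies.
\end{proof}

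As a first example, take a GARCH(1,1) process with Gaussian innovations, unit variance and parameters $\alpha>0$, $\beta\ge0$. Put $\phi=\alpha+\beta$, and assume $N=1-\phi^2-2\alpha^2>0$, so that the fourth moment is finite. The standard moment formulas \cite{garch} give $\delta_0=6\alpha^2/N$ and $\delta_k=2\alpha(1-\beta\phi)\phi^{k-1}/N$ for $k\ge1$. We claim that $P_c$ is Gaussian white noise \emph{for every number of lags} if and only if $2\delta_1\le(1+\phi)\delta_0$, that is,
\begin{equation}\label{eq:garch}
2(1-\beta\phi)\le3\alpha(1+\phi).
\end{equation}
Indeed, the sequence $a_0=1$, $a_t=(1+\phi)\phi^{t-1}$ for $t\ge1$, has normalised correlations $\frac12(1+\phi)\phi^{k-1}$ at lags $k\ge1$. Adding a distant spike raises $\delta_0$ alone, which proves sufficiency. Conversely, if $\delta\in\mathcal B$ for all $q$, then $(\delta_k)$ is positive semidefinite, and its Fourier transform at $\pi$ is $\delta_0-2\delta_1/(1+\phi)$. Condition~\eqref{eq:garch} holds, for instance, for $(\alpha,\beta)=(0.1,0.85)$ and $(0.05,0.94)$.

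As a second example, take $q=1$ and the benchmark $M_1$ of Ref.~\cite{ML}. This is $x_{t+1}=A_tx_t+B_t$, with independent $A_t$ and $B_t$ uniform on $[-0.375,1.125]$ and $[-0.2,0.8]$. The recursion gives the first four stationary moments $0.480$, $0.419$, $0.434$ and $0.552$, together with $\av{x_0^2x_1^2}\approx0.351$ and a lag-one autocorrelation of $0.375$. It follows that $\delta_0\approx0.133$ and $\delta_1\approx0.101$. By Eq.~\eqref{eq:cone}, the population moments of this process are not solvable, and maximising the entropy returns the unperturbed Spherical Model.

\section{The quartic Hamiltonian}
\label{sec:quartic}

We now consider the five observables $\Ob=(x_0,x_0^2,x_0x_1,x_0^2x_1^2,x_0^4)$ of Eq.~\eqref{eq:H}, and the data
\begin{equation}\label{eq:data}
c=(0,1,0,D,K),\qquad 1\le D<K .
\end{equation}
Write $y_t=x_t^2$. The autocorrelation of squares is $\rho=(D-1)/(K-1)\in[0,1)$. The decisive statistic is
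\[
G=K-D=\tfrac12\av{(y_1-y_0)^2}=(K-1)(1-\rho).
\]
For a process whose variance is not one, $K$, $D$ and $G$ are computed after rescaling it to unit variance.

All the data in Eq.~\eqref{eq:data} are admissible. Indeed, by adding a small noise, the closure of $\mathcal F$ contains the averages of every bounded stationary process. Take independent fair signs, with $y_t\equiv1$ or with $y_t$ alternating between $0$ and $2$. This gives $(K,D)=(1,1)$ and $(2,0)$. Mixing, adding $\mathcal B$ and rescaling gives a neighbourhood of $c$ within the slice $\av{x_0}=\av{x_0x_1}=0$. The two remaining directions are obtained by mixing in the sequences $x_t\equiv\pm1$ and $x_t=\pm(-1)^t$.

To state the result, we introduce for $\mu\ge0$ the kernel
\begin{equation}\label{eq:kernel}
k_\mu(x,x')=\exp\left[-\tfrac\mu2(x^2+x'^2)-\tfrac12(x^2-x'^2)^2\right]
\end{equation}
on $L^2(\mathbb R)$. We show below that it has a positive normalised leading eigenfunction $\Psi_\mu$, with eigenvalue $\Lambda_\mu$. We define
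\begin{equation}\label{eq:Gstar}
G_*=\left(2\int x^2\,\Psi_0(x)^2\,dx\right)^{-2}.
\end{equation}

\begin{theorem}\label{thm:main}
We have $1/9\le G_*<1$, and there is a continuous function $K_c:[G_*,2)\to(1,3)$ such that the following holds for the data in Eq.~\eqref{eq:data}.
\begin{enumerate}
\item[(i)] If $G<G_*$, the data are solvable, whatever the value of $K$.
\item[(ii)] If $G_*\le G<2$, they are solvable if and only if $K\le K_c(G)$. For larger $K$, the process $P_c$ depends only on $G$ and has kurtosis $K_c(G)$.
\item[(iii)] If $G\ge2$, then $P_c$ is Gaussian white noise, and the data are solvable only for $(K,D)=(3,1)$.
\end{enumerate}
In particular, data with $K\ge3$ and $(K,D)\ne(3,1)$ are solvable if and only if $G<G_*$.
\end{theorem}

We first construct the chains associated with Eq.~\eqref{eq:kernel}, then bound their kurtosis, and then prove the theorem. We use Jentzsch's theorem \cite{jentzsch} in the following form. For a compact self-adjoint operator with a strictly positive kernel, the norm is a simple eigenvalue, it strictly dominates all the others in modulus, and its eigenfunction is positive.

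\begin{lemma}\label{lem:chain}
The local energy $\mu y_0+\frac12(y_0-y_1)^2$ has an equilibrium state $P^\mu$ if and only if $\mu\ge0$. It is the reversible Markov chain with two-site density $\Psi_\mu(x)k_\mu(x,x')\Psi_\mu(x')/\Lambda_\mu$. Its moments are finite and continuous in $\mu$. Its statistic $G(\mu)$ is an increasing bijection from $[0,\infty)$ to $[G(0),2)$.
\end{lemma}

\begin{proof}
For $\mu<0$, take independent values uniform on $[R,R+1/R]$. Entropy minus energy equals $|\mu|R^2-\ln R+O(1)$, which is unbounded.

Let $\mu\ge0$. From $(x^2-x'^2)^2\ge x^2(|x|-|x'|)^2$ we obtain, for every $j\ge0$,
\begin{equation}\label{eq:decay}
\int k_0(x,x')(1+|x'|)^{-j}\,dx'\le C_j(1+|x|)^{-j-1}.
\end{equation}
By Schur's test, the part of $k_0$ with $|x|>R$ has norm $O(R^{-1/2})$. The rest is Hilbert--Schmidt, so $k_0$ is compact. Hence $k_\mu=e^{-\mu x^2/2}k_0e^{-\mu x^2/2}$ is compact and norm continuous in $\mu$. Jentzsch's theorem gives $\Lambda_\mu$ and $\Psi_\mu$, both continuous in $\mu$. By the Cauchy--Schwarz inequality $\Psi_\mu$ is bounded. Iterating Eq.~\eqref{eq:decay} shows that it decays faster than any power, locally uniformly in $\mu$. This proves the statement on moments.

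For $P\in\mathcal P$, apply Gibbs' inequality on $n$ sites with the weight $e^{-x_1^2-x_n^2}\prod_{t<n}k_\mu(x_t,x_{t+1})$. Its integral is at most a constant times $\Lambda_\mu^{n}$, so entropy minus energy per site is at most $\ln\Lambda_\mu$. The chain $P^\mu$ has transition density $k_\mu(x,x')\Psi_\mu(x')/(\Lambda_\mu\Psi_\mu(x))$, and so it attains this value.

As $\mu\to\infty$, in the variable $\sqrt{2\mu}\,x$ the kernel increases to $e^{-(x^2+x'^2)/4}$. By dominated convergence the normalised moments tend to those of white noise, so $G(\mu)\to2$.

Rescaled to unit variance, $P^\mu$ has multipliers $\lambda_1=\lambda_3=0$, $\lambda_5=-\lambda_4>0$ and $\lambda_2=\mu\sqrt{\lambda_5}$. It therefore satisfies Eq.~\eqref{eq:pair} for all data obtained by adding the same non-negative amount to its $K$ and its $D$. These data form a half-line on which $G=G(\mu)$. By the uniqueness in Theorem~\ref{thm:dual}, two such half-lines cannot meet, so $G(\mu)$ is injective. A continuous injective function with limit $2$ is monotone. Finally, by Corollary~\ref{cor:gauss} and Eq.~\eqref{eq:cone}, white noise satisfies Eq.~\eqref{eq:pair} whenever $D\ge1$ and $G\ge2$. So uniqueness also gives $G(\mu)<2$.
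\end{proof}

Write $\Psi_\mu(x)=e^{-\mu y/2}\psi(y)$ with $y=x^2$, and put $F(s)=s^{-1/2}e^{-\mu s}\psi(s)$. The eigenvalue equation reads
\begin{equation}\label{eq:eigen}
\Lambda_\mu\psi(y)=\int_0^\infty e^{-(y-s)^2/2}F(s)\,ds .
\end{equation}
Under $P^\mu$, the variable $y_0$ has density $y^{-1/2}e^{-\mu y}\psi(y)^2$. Given $y_0=y$, the density of $y_1$ is proportional to the integrand in Eq.~\eqref{eq:eigen}. Let $v(y)$ be its variance, and let $p=-\psi'/\psi$. Differentiating Eq.~\eqref{eq:eigen} gives
\begin{equation}\label{eq:drift}
p(y)=y-\av{y_1\,|\,y_0=y},\qquad p'(y)=1-v(y).
\end{equation}
Thus $p$ is the downward drift of the squared series. The kurtosis bound would follow at once if $\psi$ were log-concave, but the factor $s^{-1/2}$ blocks the usual proof of this property. The following weaker estimate, proved in Appendix~\ref{app:drift}, will be enough.

\begin{lemma}\label{lem:drift}
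For all $\mu\ge0$ and $y>0$, we have $p(y)\ge\frac12-\frac1{2y}$.
\end{lemma}

\begin{proposition}\label{prop:kurt}
For every $\mu\ge0$, the kurtosis $K(\mu)$ of $P^\mu$ is less than $3$. Moreover, $G(0)=G_*$ and $1/9\le G_*<1$.
\end{proposition}

\begin{proof}
\emph{Moment identities.} Integration by parts against the density of $y=y_0$ gives
\[
\av{y(\mu+2p)f}=\av{\tfrac12f+yf'}
\]
for $f=1$, $f=y$ and $f=p$. There are no boundary terms, because $y$, $p$ and $v$ are bounded near zero and have moments of all orders. Put $m=\av{y}$ and $w=\av{yp}/m$. By Eq.~\eqref{eq:drift}, $w=G(\mu)m>0$. The choices $f=1$ and $f=y$ give
\begin{gather}
(\mu+2w)m=\tfrac12,\qquad\text{equivalently}\qquad 2w^2+\mu w=\tfrac12G(\mu),\label{eq:id1}\\
\av{y^2(p-w)}=\tfrac m4\,[3-K(\mu)].\label{eq:id2}
\end{gather}
Stationarity gives $\av{p}=0$, so the choice $f=p$ yields $\mu\av{yp}+2\av{yp^2}=m-\av{yv}$. Reversibility gives
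\[
\av{y(v+p^2)}=\av{y_0(y_0-y_1)^2}=\av{y_0^2(y_0-y_1)}=\av{y^2p}=\tfrac34m-\tfrac\mu2\av{y^2}.
\]
Eliminating $\av{yv}$, we find $\av{yp^2}+\mu wm=\frac14m+\frac\mu2\av{y^2}$. The function $p$ is not constant, since $\av{p}=0<w$. Hence $\av{yp^2}>mw^2$ by the Cauchy--Schwarz inequality, and
\begin{equation}\label{eq:id3}
w^2+\mu w<\tfrac14+\tfrac\mu2K(\mu)\,m .
\end{equation}

\emph{A single crossing.} We claim that
\begin{equation}\label{eq:claim}
w\le\tfrac12+\mu\quad\Longrightarrow\quad K(\mu)<3 .
\end{equation}
Under this hypothesis, Lemma~\ref{lem:drift} shows that $r(s):=-F'(s)/F(s)=\frac1{2s}+\mu+p(s)$ is at least $w$, and strictly larger for small $s$. Integration by parts against the conditional density of $y_1$ gives $\av{y_1(y_1-y+r(y_1))\,|\,y_0=y}=1$. Therefore
\[
\av{y_1^2\,|\,y_0=y}<1+(y-w)(y-p(y)).
\]
At any point where $p(y)=w$, this says that $v(y)<1$, that is, $p'(y)>0$. Since $\av{y(p-w)}=0$, the function $p-w$ has exactly one zero $y_*>0$, where it changes from negative to positive. Consequently
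\[
\av{y^2(p-w)}=\av{y(y-y_*)(p-w)}>0,
\]
and Eq.~\eqref{eq:id2} proves the claim.

\emph{Continuation in $\mu$.} Suppose that $K(\mu)=3$ for some $\mu\ge0$. Then $w>\frac12+\mu$ by Eq.~\eqref{eq:claim}, so $m<\frac12$ by Eq.~\eqref{eq:id1}. Now Eq.~\eqref{eq:id3} gives $w^2<\frac14+\frac34\mu\le(\frac12+\mu)^2$, a contradiction. So the continuous function $K(\mu)$ never equals $3$. At $\mu=1$, Eq.~\eqref{eq:id1} and $G(1)<2$ give $w<\frac12$, so $K(1)<3$. Hence $K(\mu)<3$ everywhere.

\emph{The constant.} At $\mu=0$, Eq.~\eqref{eq:id1} gives $G(0)=4w^2=1/(4m^2)=G_*$, and Eq.~\eqref{eq:id3} gives $G_*<1$. By Lemma~\ref{lem:drift}, the density $y^{-1/2}\psi^2$ is $y^{1/2}e^{-y}$ times a non-increasing function. So $m\le\frac32$ and $G_*\ge\frac19$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $K_c(G(\mu))=K(\mu)$. By Lemma~\ref{lem:chain} and Proposition~\ref{prop:kurt}, this is a continuous function from $[G_*,2)$ to $(1,3)$. Part (iii) follows from Corollary~\ref{cor:gauss} and Eq.~\eqref{eq:cone}. If $G=G(\mu)$ and $K\ge K_c(G)$, the rescaled chain $P^\mu$ satisfies Eq.~\eqref{eq:pair} with $\delta_0=\delta_1=K-K_c(G)$. This proves (ii) for $K\ge K_c(G)$.

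In the remaining cases, either $G<G_*$, or $G_*\le G<2$ and $K<K_c(G)$. Let $(\lambda,P_c)$ be the pair of Theorem~\ref{thm:dual}. Multiplying the $x_t$ by independent fair signs preserves the averages of $P_c$ and does not lower its entropy rate. By Lemma~\ref{lem:eq} it leaves $P_c$ unchanged, so $U_\lambda$ is even in $x_0$ and $\lambda_1=\lambda_3=0$. By Eq.~\eqref{eq:cone}, $\lambda_5\ge0$, $\lambda_4+\lambda_5\ge0$, and
\begin{equation}\label{eq:slack}
0=\lambda\cdot\delta=\lambda_5(\delta_0-\delta_1)+(\lambda_4+\lambda_5)\delta_1 ,
\end{equation}
where both terms are non-negative. We rule out the three ways in which a coefficient can vanish.
\begin{itemize}
\item If $\lambda_4=\lambda_5=0$, then $P_c$ is white noise. This forces $G\ge2$.
\item If $\lambda_5=0<\lambda_4$, the same pair satisfies Eq.~\eqref{eq:pair} when $K$ is increased at fixed $D$. For large $K$ this contradicts (iii) and uniqueness.
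\item If $\lambda_5=-\lambda_4>0$, then $P_c$ is a rescaled $P^\mu$ and $\delta_0=\delta_1$. This forces $G\ge G_*$ and $K\ge K_c(G)$.
\end{itemize}
So both coefficients in Eq.~\eqref{eq:slack} are positive, and $\delta=0$.
\end{proof}

The threshold also governs the finite ensembles used in Ref.~\cite{ML}.

\begin{theorem}\label{thm:finite}
Let the data in Eq.~\eqref{eq:data} satisfy $K\ge3$ and $(K,D)\ne(3,1)$. If $G<G_*$, then for all large $T$ some normalisable ensemble of the form~\eqref{eq:H} has averages $c$. If $G>G_*$, then for all large $T$ none does.
\end{theorem}

\begin{proof}
Let $G<G_*$. We have just seen that $\lambda$ lies in the open set where $\lambda_5>0$ and $\lambda_4+\lambda_5>0$. For $\lambda'$ in this set, the symmetric transfer kernel is Hilbert--Schmidt, so $T^{-1}\ln Z_T(\lambda')$ tends to the logarithm of its leading eigenvalue $\Lambda(\lambda')$. As in Lemma~\ref{lem:chain}, this limit is the maximum of $h-\lambda'\cdot\av{\Ob}$. Thus $\ln\Lambda(\lambda')+\lambda'\cdot c\ge h(P_c)$, and by Lemma~\ref{lem:eq} equality holds exactly at $\lambda'=\lambda$. The convex functions $T^{-1}\ln Z_T(\lambda')+\lambda'\cdot c$ converge locally uniformly, so for large $T$ they have a critical point near $\lambda$. This point solves the inverse problem.

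Let $G>G_*$. We first find an ensemble $Q$ on $T$ sites, with multipliers $\lambda$, such that $\delta=c-\av{\Ob}_Q$ is a non-zero element of $\mathcal B$ and $\lambda\cdot\delta=0$. For $G\ge2$ we take white noise. Otherwise $G=G(\mu)$ with $\mu>0$. On a ring with kernel $k_\mu$, the average of a polynomial $f(x_0,x_1)$ is $\mathrm{Tr}[(fk_\mu)k_\mu^{T-1}]/\mathrm{Tr}\,k_\mu^T$. Both $k_\mu$ and $fk_\mu$ are Hilbert--Schmidt, so this tends to $\av{f}_{P^\mu}$ locally uniformly in $\mu>0$. By the intermediate value theorem, some $\mu_T\to\mu$ gives the ring the prescribed value of $G$. For large $T$ its kurtosis is below $3$, and rescaling it to unit variance gives $Q$, with $\delta_0=\delta_1>0$.

Suppose that an ensemble $Q'$ with multipliers $\lambda'$ has averages $c$. Since it is normalisable, the quartic part of its Hamiltonian is non-negative. Evaluating this part on a single spike and on a constant sequence gives $\lambda'\cdot\delta\ge0$. The sum of the two relative entropies between $Q$ and $Q'$ equals
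\[
T(\lambda'-\lambda)\cdot(\av{\Ob}_Q-c)=-T\lambda'\cdot\delta\le0 .
\]
Hence $Q=Q'$, which contradicts $\delta\neq0$.
\end{proof}

\begin{corollary}\label{cor:nogo}
Let $x_t=\sigma_t\epsilon_t$ be stationary, with unit variance and finite fourth moment. Suppose that $\epsilon_t$ is independent of $(\sigma_t,x_{t-1})$ and has mean $0$, variance $1$ and kurtosis $\kappa\ge3$. If $\rho>0$, the five moments of this process are not solvable, and for all large $T$ no ensemble of the form~\eqref{eq:H} reproduces them.
\end{corollary}

\begin{proof}
The mean and the lag-one autocorrelation vanish, and $K=\kappa\av{\sigma_1^4}\ge3$. Conditioning on $(\sigma_1,x_0)$ gives $2G=\av{(y_1-y_0)^2}\ge(\kappa-1)\av{\sigma_1^4}\ge2$. So $G\ge1>G_*$, and Theorems~\ref{thm:main} and \ref{thm:finite} apply.
\end{proof}

\section{Typical time series}
\label{sec:typical}

We first look deep inside the solvable window. There the Maximum Entropy process separates into a quiet and an active regime, reminiscent of Markov switching models \cite{hamilton}, although no regimes were put into the constraints.

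\begin{proposition}\label{prop:onoff}
In Eq.~\eqref{eq:data}, fix $K>1$ and let $G\to0$. Under $P_c$, the law of $y_0$ converges to the law with mass $1-1/K$ at $0$ and mass $1/K$ at $K$, and $y_1-y_0\to0$ in mean square.
\end{proposition}

\begin{proof}
For small $G$ the data are solvable, so $\av{(y_1-y_0)^2}=2G$. We have
\[
\int e^{-(x^2-x_0^2)^2/G}dx\le C\min(G^{1/4},G^{1/2}/|x_0|).
\]
Gibbs' inequality for the law of $x_1$ given $x_0$ therefore yields, for each $\eta>0$,
\[
h(P_c)\le\tfrac14\left[1+P_c(y_0>\eta)\right]\ln G+C_\eta .
\]
Fix $K'\in(1,K)$. Consider two independent sequences with fair signs, in which the $y_t$ are i.i.d.\ and uniform on $[0,\sqrt G]$ and on $[K',K'+\sqrt G]$, respectively. Mix their laws with weight $(1-\sqrt G/2)/K'$ on the second. The mixture has unit variance, kurtosis tending to $K'$, and statistic $G/12$. For small $G$, the difference between $c$ and its averages thus lies in $\mathcal B$. By Theorem~\ref{thm:dual}, $h(P_c)$ is at least its entropy rate, which is $\frac14(1+1/K')\ln G+O(1)$.

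Comparing the two bounds and letting $K'\to K$ gives $\limsup P_c(y_0>\eta)\le1/K$. So every limit law has $\Pr(y>0)\le1/K$, $\av{y}=1$ and $\av{y^2}\le K$. This forces equality in $\av{y}^2\le\Pr(y>0)\av{y^2}$, which identifies the law.
\end{proof}

We now turn to the data in Eq.~\eqref{eq:data} with $G>2$. Here $P_c$ is white noise, and the missing moments $\delta_0=K-3$ and $\delta_1=D-1$ satisfy $0\le\delta_1<\delta_0$. To locate them we use a microcanonical ensemble. Draw $x$ uniformly from the sphere $\sum_tx_t^2=T$, and condition its five sample averages to lie within $\varepsilon$ of $c$.

We call a sequence $a$ an \emph{arch} if, for some $n\ge2$, it vanishes outside $1\le t\le n$ and is there a positive multiple of one of
\begin{align}
&\cos\omega\!\left(t-\tfrac{n+1}2\right)-\cos\tfrac{\omega(n+1)}2,&&\tfrac{2\pi}{n+2}<\omega<\tfrac{2\pi}{n+1},\label{eq:archA}\\
&1-\cos\omega t+\tau\sin\omega t,&&\omega=\tfrac{2\pi}{n+1},\quad|\tau|\le\tan\tfrac\omega2 .\label{eq:archB}
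\end{align}
Arches are lattice analogues of the optimisers of Nash's inequality \cite{CL}. The next lemma is proved in Appendix~\ref{app:arch}.

\begin{lemma}\label{lem:arch}
Let $0\le\delta_1<\delta_0$. Up to translation and reflection, there is exactly one arch $a$ with $\sum a_t^2=\delta_0$ and $\sum a_ta_{t+1}=\delta_1$. Let $J=\sum a_t$. If non-negative sequences have these two sums tending to $\delta_0$ and $\delta_1$, and total mass at most $J+o(1)$, then they converge to $a$ in $\ell^1$ after suitable translations and reflections.
\end{lemma}

\begin{theorem}\label{thm:burst}
Let $D\ge1$, $G>2$ and $\eta>0$. For every sufficiently small $\varepsilon>0$, the following has microcanonical probability tending to one as $T\to\infty$. After a rotation and possibly a reflection of the ring,
\[
\max_t\left|x_t^2/\sqrt T-a_t\right|\le\eta .
\]
\end{theorem}

\begin{proof}
Write $x=\sqrt T\zeta/|\zeta|$, with independent standard Gaussian $\zeta_t$. Requiring $\zeta_t^2\in[\sqrt Ta_t,\sqrt Ta_t+1]$ on the support of $a$, and using the law of large numbers elsewhere, shows that the conditioning event has probability at least $\exp[-(J/2+o(1))\sqrt T]$.

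Let $M=(\ln T)^2$, $u_t=(\zeta_t^2-M)_+$ and $b_t=\min(\zeta_t^2,M)$. For $0<\theta<1/2$ we have $\av{e^{\theta\sum u_t}}\le(1+C_\theta e^{-\theta M})^T\to1$. Taking $\theta$ close to $1/2$, we see that $\sum u_t\le(J+\varepsilon)\sqrt T$ with conditional probability tending to one.

By the bounded differences inequality, the sample means of $b_t^2$ and $b_tb_{t+1}$ lie within $\varepsilon$ of $3$ and $1$, except with probability $e^{-c_\varepsilon T/M^4}$. Likewise $|\zeta|^2/T$ lies within $\varepsilon$ of $1$, except with probability $e^{-c_\varepsilon T}$. These exceptions remain negligible after conditioning. The mixed terms between $b$ and $u$ in each quartic sum are at most $2M\sum u_t=o(T)$. So $u/\sqrt T$ has mass at most $J+\varepsilon$, and its two sums are within $O(\varepsilon)$ of $\delta_0$ and $\delta_1$. Cutting the ring at the smallest $u_t$ changes them by $o(1)$, and Lemma~\ref{lem:arch} completes the proof.
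\end{proof}

\section{Conclusions}

For centred and uncorrelated data with fat tails and positive $\rho$, the quartic ensemble of Ref.~\cite{ML} has an exact stationary calibration precisely in the window~\eqref{eq:criterion}. This window requires consecutive squares to be closer to each other than innovations of kurtosis three or more allow. Outside it, entropy maximisation leads to a process with kurtosis at most three. A perturbative calibration may still be useful there, but there are no exact multipliers for it to approximate. For GARCH processes satisfying Eq.~\eqref{eq:garch}, constraining more lags does not change the outcome.

Several questions remain open. We have not determined the full solvable region for a non-zero mean, a non-zero linear autocorrelation, a negative $\rho$, or more than one lag, although Theorem~\ref{thm:dual} applies in all these cases. We have only bounded $G_*$, which could be evaluated numerically from Eq.~\eqref{eq:Gstar}. Finally, Theorem~\ref{thm:burst} does not cover $G_*\le G\le2$, where $\delta_0=\delta_1$ and no burst of bounded duration can carry the missing moments exactly.

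\appendix

\section{Proof of Lemma~\ref{lem:drift}}
\label{app:drift}

We use a monotone likelihood ratio comparison \cite{karlin}. Put
\[
g(s)=1+(\tfrac12-s)_+^2,\qquad F_0(s)=g(s)e^{-s/2}.
\]
Let $\tilde F>0$ be integrable with $\tilde F/F_0$ non-increasing, and let $\tilde\psi(y)=\int_0^\infty e^{-(y-s)^2/2}\tilde F(s)\,ds$. We claim that $y^{-1/2}\tilde\psi(y)/F_0(y)$ is non-increasing.

The lemma follows from this claim. The function $y^{-1/2}e^{-\mu y}\tilde\psi(y)$ again satisfies the hypothesis, so we can iterate, starting from $F_0(s)e^{-\mu s}$. This is the power iteration for $k_\mu$. After normalisation, the functions $\tilde\psi$ converge to $\psi$ almost everywhere along a subsequence. So $y^{-1/2}\psi/F_0$ is non-increasing, which gives $p+\frac1{2y}\ge\frac12-g'/g\ge\frac12$.

To prove the claim, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z=y-\frac12$. Let $\bar s$ be the mean of the density proportional to $g(s)\varphi(s-z)$ on $s>0$. Multiplying a density by a non-increasing function cannot raise its mean, so $-\tilde\psi'/\tilde\psi\ge y-\bar s$. It is thus enough to show that
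\begin{equation}\label{eq:needed}
\bar s-z\le\frac1{2y}+\frac{g'(y)}{g(y)} .
\end{equation}

If $y\le\frac12$, then $z\le0$, and $\bar s$ is at most the half-normal mean $\sqrt{2/\pi}<0.8$. The left side of Eq.~\eqref{eq:needed} is below $1.3-y$, and the right side is at least $\frac1{2y}-1+2y$. The inequality holds because $\frac1{2y}+3y\ge\sqrt6>2.3$.

If $y\ge\frac12$, then $z\ge0$ and $g'(y)=0$. Now Eq.~\eqref{eq:needed} is equivalent to
\[
\varphi(z)-\frac{\Phi(z)}{2y}\le\int_0^{1/2}(\tfrac12-s)^2\left(z+\frac1{2y}-s\right)\varphi(s-z)\,ds .
\]
Here $z+\frac1{2y}\ge\sqrt2-\frac12>0.914$ and $\varphi(s-z)\ge e^{-1/8}\varphi(z)$. So the right side is at least
\[
\frac{e^{-1/8}}{24}\left(0.914-\frac18\right)\varphi(z)>0.029\,\varphi(z).
\]
It remains to check that $0.971\,y\varphi(z)\le\frac12\Phi(z)$. The function $(z+\frac12)\varphi(z)-\frac12\Phi(z)$ has derivative $(\frac12-z)(1+z)\varphi(z)$. Its maximum on $z\ge0$ is therefore
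\[
\varphi(\tfrac12)-\tfrac12\Phi(\tfrac12)<0.3521-0.3457=0.0064 .
\]
Since $\Phi(z)\ge\frac12$, we get $y\varphi(z)\le0.5128\,\Phi(z)$. Finally, $0.971\times0.5128<\frac12$. \qed

\section{Proof of Lemma~\ref{lem:arch}}
\label{app:arch}

For $0<\omega\le2\pi/3$ let
\[
E_\omega(a)=\sum_ta_ta_{t+1}-\cos\omega\sum_ta_t^2 ,
\]
and let $e_\omega$ be its supremum over non-negative sequences of mass one. Long plateaus show that $e_\omega>0$.

\emph{Compactness.} We use the concentration-compactness argument of Ref.~\cite{lions}. Since $E_\omega(a)\le2\max_ta_t$, a maximising sequence has a subsequence which, after translations, converges pointwise to a limit of mass $\theta>0$. Splitting it into a slowly growing window and the complement gives $e_\omega\le e_\omega[\theta^2+(1-\theta)^2]$. So $\theta=1$, the convergence holds in $\ell^1$, and the limit is a maximiser.

\emph{The maximisers.} Closing a gap in the support increases $E_\omega$, so the support of a maximiser is an interval. The first order conditions are
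\begin{equation}\label{eq:EL}
a_{t-1}+a_{t+1}-2a_t\cos\omega\le2e_\omega ,
\end{equation}
with equality on the support. As $a_t\to0$, the support is finite, say $\{1,\dots,n\}$. The form $E_\omega$ is non-positive on zero-sum vectors with this support. For $n\ge2$, its second eigenvalue $\cos\frac{2\pi}{n+1}-\cos\omega$ is therefore non-positive. So $\omega\le2\pi/(n+1)$, which is also true for $n=1$.

Suppose that $\omega<2\pi/(n+1)$. The antisymmetric part of $a$ solves the homogeneous recursion with zero boundary values, and hence vanishes. So $a$ is given by the expression in Eq.~\eqref{eq:archA}. Condition~\eqref{eq:EL} at $t=0$ then reads $\cos\frac{\omega(n+1)}2\le\cos\frac{\omega(n+3)}2$, that is, $\omega\ge2\pi/(n+2)$.

Suppose instead that $\omega=2\pi/(n+1)$. Solving the recursion gives Eq.~\eqref{eq:archB}, where the bound on $\tau$ expresses non-negativity. The sequence $\sin\omega t$ has zero sum and is a null vector of $E_\omega$ on $\{1,\dots,n\}$, so all members of this family have the same mass and the same value of $E_\omega$. Its endpoints are translates of the expression in Eq.~\eqref{eq:archA} with $n-1$ sites.

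Thus, up to translation, the maximisers are exactly the normalised arches with parameter $\omega$. By the description of the endpoints, and because $\tau=0$ is the limit of Eq.~\eqref{eq:archA} with $n$ sites, the arches form a connected family. The ratio $\sum a_ta_{t+1}/\sum a_t^2$ equals $0$ for the single spike at $n=2$, $\tau=\sqrt3$. It always exceeds $\cos\omega$, which tends to $1$ as $\omega\to0$. Hence some arch $a$, with some parameter $\omega$, has the prescribed sums $\delta_0$ and $\delta_1$.

\emph{Uniqueness and convergence.} Every non-negative $a'$ with the same two sums satisfies
\[
e_\omega\Big(\sum_ta_t'\Big)^2\ge E_\omega(a')=E_\omega(a)=e_\omega J^2 .
\]
So $a$ has minimal mass among such sequences, and any other sequence of minimal mass is a translate of an arch with the same $\omega$. In Eq.~\eqref{eq:archB}, at fixed mass, $\sum a_t^2$ is strictly increasing in $|\tau|$. The sequence of minimal mass is therefore unique up to translation and reflection. Since every arch has minimal mass for its own two sums, the arch is unique too. Finally, sequences as in the lemma become maximising sequences for $E_\omega$ after normalisation, so compactness gives the convergence. \qed

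\end{document}
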